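\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On the Local Convergence of the RAAR Algorithm for Phase Retrieval:
an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the theorem of Li and Zhou that the
relaxed averaged alternating reflections (RAAR) algorithm for phase retrieval
converges locally and geometrically under a spectral gap condition. The
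singular value analysis and the differentiation of the iteration map are
replaced by two elementary inequalities. One induction then covers every
relaxation parameter $0<\beta\le1$, the Douglas--Rachford case included, and
gives an explicit rate and an explicit neighborhood of convergence.
\end{abstract}

\section{Introduction}

Detectors in diffraction imaging record the magnitude of a wave field but not
its phase. Phase retrieval asks for the object $x_0$, up to a constant of
modulus one, from the data $b=\abs{Ax_0}$; see the survey~\cite{FS}. Many
practical methods are built from the projections onto the range of $A$ and
onto the set of vectors of magnitude $b$. Among them are error reduction (ER),
the hybrid input-output method~\cite{Fienup} and the closely related
Douglas--Rachford algorithm~\cite{BCL}, and Luke's RAAR
algorithm~\cite{Luke}, which has a parameter $\beta$ and reduces to
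Douglas--Rachford at $\beta=1$. The magnitude constraint is not convex, so
even local convergence requires an argument.

Chen and Fannjiang~\cite{CF} gave a local geometric convergence theorem for
the Douglas--Rachford algorithm in Fourier domain under a spectral gap
condition. Li and Zhou~\cite[Theorem~4]{LZ} extended it to RAAR, and Thao,
Soloviev and Verhaegen~\cite{TSV} to another relaxation. All three papers
differentiate the iteration map, pass to a real $m\times2n$ form of the
propagation matrix, and study its singular value decomposition. RAAR has also
been analyzed through metric subregularity by Luke and Martins~\cite{LM}, and
through local saddles of a max-min problem by Chen~\cite{Chen}. These two
approaches need more machinery, and they also address inconsistent data.

The main difficulty is to find a quantity that contracts. The last estimate in
the proof in~\cite{LZ} bounds the error of the object at step $k+1$ by the
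error in Fourier domain at step $k$, and so cannot be iterated as it stands.
For $\beta=1$ the latter error does not contract, because there are additional
fixed points arbitrarily near the solution. The remedy is to measure the
distance to all of these points. Li and Zhao~\cite[Section~3]{LZhao} do this
for graph projection splitting, linearizing at the nearest fixed point in each
step, and they note that their analysis can be adapted to Douglas--Rachford.
Their work is the closest to the present one, and the
decomposition~\eqref{eq:dec} below is the analogue of their projection. The
linear model is the theorem of Bauschke et al.~\cite{BBNPW} that, for two
subspaces, the Douglas--Rachford rate is the cosine of the Friedrichs angle.
Lemma~\ref{lem:gap} is a version of that fact.

Our simplification rests on two observations. First, the error made in
replacing the magnitude projection by one fixed affine map is small compared
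with the \emph{imaginary part} of the iterate (Lemma~\ref{lem:proj}). A drift
in real directions is therefore harmless, and no Jacobian has to be computed
or followed along the iteration. Second, the gap condition can be used exactly
as it is stated, through the Cauchy--Schwarz inequality and with no singular
vectors (Lemma~\ref{lem:gap}). No result from the papers above is used in the
proof.

Section~\ref{sec:setup} fixes the notation and treats the magnitude
projection. Section~\ref{sec:raar} describes the algorithm and states the
theorem, which is proved in Section~\ref{sec:proof}.
Section~\ref{sec:conclusion} concludes.

\section{Problem setup and some preliminaries}
\label{sec:setup}

\subsection{Notation}

Let $A\in\CC^{m\times n}$ satisfy $A^*A=I$, let $x_0\in\CC^n$, and put
$y_0=Ax_0$ and $b=\abs{y_0}$. Moduli, quotients and the product $\circ$ of
vectors are taken entrywise. As in~\cite{LZ}, where one divides by
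$\abs{Ax_0}$, the data do not vanish: $b_{\min}=\min_jb_j>0$. Orthogonality
always refers to the real inner product $\ip{u}{v}=\re(u^*v)$, and
\[
  \dist(u,v)=\min_{c\in\CC,\ \abs c=1}\norm{cu-v}.
\]
The projections onto the range of $A$, onto its orthogonal complement, and
onto the magnitude constraint are
\[
  P_1=AA^*,\qquad Q=I-P_1,\qquad P_2y=b\circ\frac{y}{\abs y}.
\]
We shall apply $P_2$ only to vectors with no zero entry.

\subsection{The magnitude projection}

\begin{lem}\label{lem:proj}
If $\norm{y-b}\le\rho\,b_{\min}$ with $\rho\le1/2$, then
$\norm{P_2y-b-i\im y}\le3\rho\norm{\im y}$.
\end{lem}

\begin{proof}
Write $y_j=a+i\tau$ and $r=\abs{y_j}$. Then $r\ge a\ge b_j/2$, and both
$\abs\tau$ and $\abs{b_j-r}$ are at most $\rho b_j$. Since
$r-a=\tau^2/(r+a)$,
\[
  \Bigl|\frac{b_jy_j}{r}-b_j-i\tau\Bigr|
  =\frac{\abs\tau}{r}\,\Bigl|-\frac{b_j\tau}{r+a}+i(b_j-r)\Bigr|
  \le\frac{2\abs\tau}{b_j}\,\sqrt2\,\rho b_j\le3\rho\abs\tau .
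\]
Square and sum over $j$.
\end{proof}

\section{Local convergence of the RAAR algorithm}
\label{sec:raar}

\subsection{The iteration in Fourier domain}

For $0<\beta\le1$, the RAAR iteration is $y_{k+1}=S(y_k)$, $k\ge1$, where
\begin{equation}\label{eq:S}
  S=\beta\bigl(I+P_1(2P_2-I)\bigr)-(2\beta-1)P_2
   =\beta Q+(I-2\beta Q)P_2 .
\end{equation}
The second form, which also appears in~\cite{Chen}, comes from substituting
$P_1=I-Q$. Note that $\norm{I-2\beta Q}\le1$, because $\abs{1-2\beta}\le1$,
and that $S(cy)=cS(y)$ when $\abs c=1$. The estimate of the object is
$x_k=A^*y_k$. An initial guess $x_1$ enters the algorithm as $y_1=Ax_1$.

\subsection{Local convergence}

The following statement contains~\cite[Theorem~4]{LZ}, with explicit
constants. The assumption $m\ge2n$ made there is not needed.

\begin{theorem}\label{thm:main}
Let $0<\beta\le1$, and suppose that
\begin{equation}\label{eq:gap}
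  \sigma=\max_{z\in\CC^n\setminus\{0\},\ z\perp ix_0}
  \frac{\norm{\im(Bz)}}{\norm z}<1,
  \qquad B=\diag\Bigl(\frac{\overline{y_0}}{\abs{y_0}}\Bigr)A .
\end{equation}
Put $q=1-\beta(1-\sigma)$, take any $\eta\in(q,1)$, and let
$\delta=\frac18(1-\eta)(\eta-q)\,b_{\min}$. Every RAAR sequence with
$\dist(y_1,y_0)\le\delta$ satisfies
\begin{equation}\label{eq:general}
  \dist(x_k,x_0)\le\eta^{k-1}\dist(y_1,y_0),\qquad k\ge1 .
\end{equation}
In particular, if $\dist(x_1,x_0)\le\delta$ and the algorithm starts at
$y_1=Ax_1$, then
\begin{equation}\label{eq:main}
  \dist(x_k,x_0)\le\eta^{k-1}\dist(x_1,x_0),\qquad k\ge1 .
\end{equation}
\end{theorem}

\begin{remark}
The initialization $y_1=Ax_1$ is not written out in~\cite{LZ}, although it is
in the analogous theorem of~\cite{TSV}. It has to be understood,
since~\eqref{eq:main} is false if only $A^*y_1$ is required to be near $x_0$.
Take $A=2^{-1/2}(1,1)^T$ and $x_0=\sqrt2$, so that $\sigma=0$, and let
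$y_1=(1+i\tau,1-i\tau)^T$ with real $\tau\ne0$. Then $x_1=x_0$, but
$x_2=A^*P_2y_1=x_0/\sqrt{1+\tau^2}$ for every $\beta$. For such starting
points the correct bound is~\eqref{eq:general}.
\end{remark}

\section{Spectral gap and the proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The unitary matrix $\diag(\overline{y_0}/\abs{y_0})$ commutes with $P_2$.
Multiplying $A$ and every $y_k$ by it gives an RAAR sequence for $B$, with the
same $x_k$ and the same distances. Hence we may assume that
\[
  A=B,\qquad y_0=b .
\]
Write the range $L$ of $A$ as an orthogonal sum $L=L_0\oplus\R\,ib$ of real
subspaces. Since $A$ is isometric, \eqref{eq:gap} says that
\begin{equation}\label{eq:gap2}
  \norm{\im\ell}\le\sigma\norm\ell\qquad\text{for all }\ell\in L_0 .
\end{equation}
Let $W=\R^m\cap L^\perp$, the space of real vectors annihilated by $A^*$.

\begin{lem}\label{lem:gap}
If $s,t\in\R^m$ and $s\perp W$, then
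\[
  \norm{Qs+P_1(it)}\le\sigma\norm{s+it}+\frac{\abs{\ip tb}}{\norm b}.
\]
\end{lem}

\begin{proof}
The space $W$ is the orthogonal complement in $\R^m$ of $\re L=\re L_0$, so
$s=\re\ell$ for some $\ell\in L_0$. Then
\[
  \norm{P_1s}\,\norm\ell\ge\ip s\ell=\norm s^2
  \ge\sqrt{1-\sigma^2}\,\norm s\,\norm\ell
\]
by~\eqref{eq:gap2}, and Pythagoras' theorem gives $\norm{Qs}\le\sigma\norm s$.
Next let $p$ be the projection of $it$ onto $L_0$. Then
$\norm p^2=\ip{it}p=\ip t{\im p}\le\sigma\norm t\norm p$, so
$\norm p\le\sigma\norm t$. As $Qs\perp p$, we obtain
$\norm{Qs+p}\le\sigma\norm{s+it}$. Finally, $P_1(it)-p$ is the projection of
$it$ onto $\R\,ib$, whose length is $\abs{\ip tb}/\norm b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write
\begin{equation}\label{eq:dec}
  c_ky_k=b+w_k+v_k,\qquad\abs{c_k}=1,\quad w_k\in W,
\end{equation}
with $\norm{v_k}$ as small as possible. The minimum exists because the unit
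circle is compact and, for given $c_k$, the best $w_k$ is the projection of
$c_ky_k-b$ onto $W$. In particular $v_k\perp W$, and
$\norm{w_k}\le\norm{Qy_k}$ since $W\subset L^\perp$ and $Qb=0$.

Let $d=\dist(y_1,y_0)\le\delta$. We show by induction that
\begin{equation}\label{eq:ind}
  \norm{v_k}\le\eta^{k-1}d,\qquad
  \norm{Qy_k}\le(1+\eta+\dots+\eta^{k-1})\,d .
\end{equation}
This suffices: applying $A^*$ to~\eqref{eq:dec} gives $c_kx_k-x_0=A^*v_k$,
hence~\eqref{eq:general}, and $d=\dist(x_1,x_0)$ when $y_1=Ax_1$.

For $k=1$, take $\abs c=1$ with $\norm{cy_1-b}=d$. Then $\norm{v_1}\le d$ by
minimality, and $\norm{Qy_1}=\norm{Q(cy_1-b)}\le d$.

Assume~\eqref{eq:ind} for some $k$, and put $\rho=(\eta-q)/4<1/2$. Then
\[
  \norm{w_k}+\norm{v_k}\le\frac{2\delta}{1-\eta}=\rho\,b_{\min}.
\]
Write $v_k=s+it$ with $s,t\in\R^m$, so that $s\perp W$ and $t=\im(c_ky_k)$.
Since $c_k$ minimizes $\norm{cy_k-(b+w_k)}$ over $\abs c=1$, the number
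$(b+w_k)^*c_ky_k$ is real, that is, $t\perp b+w_k$. Hence
\begin{equation}\label{eq:phase}
  \abs{\ip tb}=\abs{\ip t{w_k}}\le\rho\norm b\norm{v_k}.
\end{equation}
By Lemma~\ref{lem:proj}, $P_2(c_ky_k)=b+it+e$ with
$\norm e\le3\rho\norm{v_k}$. Substituting this and~\eqref{eq:dec}
into~\eqref{eq:S}, we find
\begin{equation}\label{eq:step}
  c_ky_{k+1}=b+\beta w_k+v',\qquad
  v'=\beta\bigl(Qs+P_1(it)\bigr)+(1-\beta)\,it+(I-2\beta Q)e .
\end{equation}
Lemma~\ref{lem:gap} and~\eqref{eq:phase} now give
\[
  \norm{v'}\le\bigl(\beta(\sigma+\rho)+1-\beta+3\rho\bigr)\norm{v_k}
  \le(q+4\rho)\norm{v_k}=\eta\norm{v_k}\le\eta^kd .
\]
Equation~\eqref{eq:step} is a decomposition of $y_{k+1}$ of the
form~\eqref{eq:dec}, so $\norm{v_{k+1}}\le\norm{v'}\le\eta^kd$ by minimality.
It also shows that
$\norm{Qy_{k+1}}\le\beta\norm{w_k}+\norm{v'}\le\norm{Qy_k}+\eta^kd$. This
proves~\eqref{eq:ind} for $k+1$.
\end{proof}

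\begin{remark}
If $m\ge2n$, then $W\ne\{0\}$, because $\dim\re L_0\le2n-1$. For small
$w\in W$ we have $S(b+w)=b+\beta w$. At $\beta=1$ these are the additional
fixed points mentioned in the introduction, and they are the reason for
splitting off $w_k$ in~\eqref{eq:dec}.
\end{remark}

\begin{remark}
Li and Zhou also run the algorithm for real objects $x_0\in\R^n$, with
$P_1y=A\re(A^*y)$. The proof covers this variant. Take $L=L_0=A\R^n$, for
which~\eqref{eq:gap2} holds because every real $z$ is orthogonal to $ix_0$,
and fix $c_k=1$. The last term in Lemma~\ref{lem:gap} is then absent,
so~\eqref{eq:phase} is not needed. The result is
$\norm{\re(A^*y_k)-x_0}\le\eta^{k-1}\norm{y_1-y_0}$ whenever
$\norm{y_1-y_0}\le\delta$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Near a solution that satisfies the spectral gap condition, the error of an
RAAR iterate has two parts. The part $w_k$ does not affect the reconstructed
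object and only has to stay small. The part $v_k$ contracts at every step, by
one scalar inequality and one estimate on projections. This proves the theorem
of Li and Zhou for all $0<\beta\le1$, including ER ($\beta=1/2$) and
Douglas--Rachford ($\beta=1$), with any rate above $1-\beta(1-\sigma)$. For
$\beta=1$ this threshold is $\sigma$, as in~\cite{CF}. We have not tried to
optimize the rate for $\beta<1$ or the radius $\delta$.

\end{document}
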